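# Hop guarantees for the hop-constrained survivable network design problem: a threshold at five hops

Claude

*Autonomous unpublished manuscript*

In hop-constrained survivable network design, each demand needs $K$ edge-disjoint paths of at most $L$ edges. Benders decomposition of the layered formulation certifies only a fractional flow of value $K$ on such paths. We ask how long the paths must become when this flow is replaced by $K$ edge-disjoint paths, and we determine the order of growth in $K$ for every fixed $L$ and every lower bound $D \geq 2$ on the distance between the terminals. Twelve hops suffice when $L=4$, and $2L-1$ hops suffice when $L\le D+1$. The answer is $\Theta(\log K)$ when $L=5$ and $D=3$, and $\Theta(K)$ in all other cases. The upper bounds come with polynomial algorithms. We then show that the boundary between bounded and unbounded growth belongs to the problem itself. In each unbounded case, it is NP-hard to distinguish $n$-node graphs that have $K$ edge-disjoint paths of at most $L$ edges from graphs in which any $K$ edge-disjoint paths include one with $\Omega(\log n)$ edges. Unless P = NP, a polynomial algorithm can therefore guarantee a constant number of hops in arbitrary graphs exactly when $L\le 4$.

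*Key words:* survivable network; edge-disjoint paths; hop-constrained paths; layered formulation; rounding; hardness of approximation

## 1. Introduction

A communication network should keep working when links fail, and it should do so without long detours. The first requirement is commonly modelled by asking for $K$ edge-disjoint paths between the origin $o$ and the destination $d$ of each demand. The second is modelled by asking that each of them be an *$L$-path*, that is, an $od$-path with at most $L$ edges (or hops). The hop-constrained survivable network design problem asks for a cheapest subgraph that meets both requirements for all demands.

Formulations in the design variables alone were given by Dahl (1999) for $K=1$, by Huygens et al. (2004) for $K=2$ and $L\le3$, and by Huygens and Mahjoub (2007) for $K=2$ and $L=4$. Botton et al. (2010) treat all $K$ and $L$ with the layered graphs of Gouveia (1998). To apply Benders decomposition, they let the flow variables be continuous. They show that this is harmless when $K=1$, when $L\le 3$, and when $K=2$ and $L=4$. A complexity argument indicates that it cannot always be harmless, so their algorithms check each candidate design with an integer program. This check never rejected a design in their experiments, where $K\le3$ and $L\le5$. One would thus like to know what the relaxed model guarantees, and whether another tractable model could guarantee more.

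Much is known when the hop limit is kept and the number of paths may drop. Itai et al. (1982) show that maximizing the number of edge-disjoint $L$-paths is polynomial for $L\le3$ and NP-hard for $L\ge5$. The problem is APX-hard for $L\geq 5$ (Bley, 2003) and for $L=4$ (Bley and Neto, 2010). Baier et al. (2010) compare fractional and integral flows under a common length bound. In a survivable network, however, losing a path means losing protection against a failure, whereas a few more hops may be acceptable.

Less is known when all $K$ paths are kept and the hop limit may grow. For $K=1$, cost and hops can be approximated together within polylogarithmic factors (Haeupler et al., 2021), and even logarithmic ones (Gholami and Hajiaghayi, 2026). For general $K$, a minimum cost flow gives $K$ edge-disjoint paths of at most $KL$ hops; see Li et al. (1990) and Chekuri and Jain (2024). Building on Dokka and Goerigk (2023), Bhaskar et al. (2025) show that the length of the longest of $K$ disjoint paths in a weighted acyclic digraph cannot be approximated within $\log^{1-\varepsilon}K$, unless NP has quasi-polynomial algorithms. The number of layers in that construction grows with the gap. It therefore leaves room for an algorithm that exceeds each fixed hop limit by only a constant.

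In this paper, we decide for which hop limits such an algorithm exists, and we find the order of the guarantee of the relaxed model in every case. The answer depends on $L$ and on a lower bound $D$ on the distance from $o$ to $d$. A direct edge $od$ is ignored, so $D=2$ imposes no restriction. Table 1 summarizes the results. Its last column refers to graphs that are promised to contain $K$ edge-disjoint $L$-paths.

Table 1: Hops needed for $K$ edge-disjoint paths, for fixed $2\le D\le L$.

| Case | Guarantee of the relaxed model | Best polynomial algorithm, if P ≠ NP |
|---|---|---|
| $L\le D+1$ | at most $2L-1$ | at most $2L-1$ |
| $L=4$ | at most $12$ | at most $12$ |
| $L=5$, $D=3$ | $\Theta(\log K)$ | $\Theta(\log K)$ |
| all other cases | $\Theta(K)$ | $\Omega(\log K)$ and $O(K)$ |

Thus, if P ≠ NP, the relaxed model gives a constant guarantee whenever any polynomial algorithm does. For $L=4$, the Benders cuts alone yield a design that costs no more than the optimum and serves every demand on $K$ edge-disjoint paths of at most 12 hops. For $L\ge5$, no polynomial algorithm achieves any cost ratio with a constant number of hops, even for a single demand.

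Section 2 recalls the model. Section 3 presents the rounding algorithms. Section 4 constructs designs that satisfy all Benders cuts but force a long path, and Section 5 proves the complexity results.

## 2. Problem description

Graphs are simple and undirected. We are given $G=(V,E)$, nonnegative costs $c_{uv}$, and a set $Q$ of commodities with terminals $o(q)$ and $d(q)$. Variable $Z_{uv}$ indicates whether edge $uv$ is installed. Variable $U^{lq}_{uv}$, for $1\le l\le L$, is the flow of commodity $q$ whose $l$-th hop goes from $u$ to $v$. It exists only if $uv\in E$, $u\ne d(q)$, $v\neq o(q)$, and $l=1$ holds exactly when $u=o(q)$. Missing variables are read as zero. In this notation, the layered model is

$$
(P)\qquad
\begin{array}{lll}
\min & \sum_{uv\in E}c_{uv}Z_{uv} & \\[2pt]
\text{s.t.} & \sum_v U^{1q}_{o(q)v}=K, & q\in Q,\\[2pt]
& \sum_u U^{lq}_{uv}=\sum_w U^{l+1,q}_{vw}, & v\notin\{o(q),d(q)\},\ 1\le l\le L,\ q\in Q,\\[2pt]
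& \sum_l \big(U^{lq}_{uv}+U^{lq}_{vu}\big)\le Z_{uv}, & uv\in E,\ q\in Q,\\[2pt]
& Z\text{ binary},\quad U\ge0\text{ integer}. &
\end{array}
$$

Let $(P')$ be the same model with continuous $U$. A binary vector $Z$ satisfies all Benders cuts if and only if it extends to a solution of $(P')$.

Once $Z$ is fixed, the commodities do not interact. We therefore consider one commodity $(o,d)$, drop the index $q$, and let $G$ be the graph of installed edges. An *$L$-flow of value $K$* assigns nonnegative weights of total $K$ to the $L$-paths, with total weight at most one on each edge. By flow decomposition, it exists if and only if $(P')$ has a solution $U$ on $G$. Such a solution can be computed by linear programming.

An edge $od$ meets no other $od$-path. If it is present, we take it as one of the paths, delete it, and decrease $K$ by one. So we assume that $o$ and $d$ are not adjacent.

For $2\le D\le L$, let $h(K,L,D)$ be the least $h$ with the following property: every graph in which $o$ and $d$ are at distance at least $D$, and which has an $L$-flow of value $K$, contains $K$ edge-disjoint $h$-paths. An $L$-flow is an ordinary flow of total length at most $KL$. The integrality of minimum cost flows thus gives

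$$h(K,L,D)\le KL. \tag{1}$$

Nodes other than $o$ and $d$, and edges between such nodes, are called *inner*. The other edges are *terminal*. An *arc* is an inner edge with a direction. We write $\Gamma(o)$ and $\Gamma(d)$ for the neighbourhoods of the terminals. On an arc $(u,v)$, the flow $U^l_{uv}$ can be positive only for $2\le l\le L-1$, and

$$U^2_{uv}>0\ \Rightarrow\ u\in\Gamma(o),\qquad\qquad U^{L-1}_{uv}>0\ \Rightarrow\ v\in\Gamma(d). \tag{2}$$

Logarithms are in base 2.

## 3. Rounding

### 3.1 Reformulation

The layered model is not an ordinary flow problem because copies of an edge in different layers share one unit of capacity. We first make this sharing sparse, by the forest argument that Lenstra et al. (1990) use in scheduling. Call an arc $(u,v)$ *mixed* if $U^l_{uv}>0$ for at least two values of $l$, and let $p=(L-2)(L-3)$.

**Lemma 1.** *In polynomial time, we can modify $U$ and assign each mixed arc to one of its ends, called its owner, so that $U$ remains feasible and no node owns more than $p$ arcs.*

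*Proof.* For $2\le k<l\le L-1$, form a bipartite graph with two copies $v^+,v^-$ of each inner node. It has an edge $u^+v^-$ whenever $U^k_{uv}$ and $U^l_{uv}$ are both positive.

Suppose that this graph has a cycle. On its edges, alternately move an amount $\varepsilon$ from $U^k$ to $U^l$ and from $U^l$ to $U^k$. This preserves the load of each edge, and the inflow and outflow of each node at each hop. With the largest feasible $\varepsilon$, a positive variable vanishes and no zero variable becomes positive. Hence, after polynomially many steps, all $\binom{L-2}{2}$ bipartite graphs are forests.

Root each tree, and assign each of its edges to the end farther from the root. If an arc appears in several forests, keep any one of its assignments. A node receives at most two arcs per forest. □

From now on, $U$ is as in Lemma 1. We merge the copies of each edge to obtain an ordinary network $\mathcal N$. Its nodes are $o$, $d$, a node $(v,l)$ of *level* $l$ for each inner node $v$ and $1\le l\le L-1$, a node $v'$ for each $v\in\Gamma(d)$, and two nodes $e^-,e^+$ for each inner edge $e$. Its links are:

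- $o\to(v,1)$ for $v\in\Gamma(o)$, $v'\to d$ for $v\in\Gamma(d)$, and $e^-\to e^+$ for each inner edge $e$, all of capacity one;
- $(v,l)\to v'$ for $v\in\Gamma(d)$ and all $l$, uncapacitated;
- $(u,l-1)\to e^-$ and $e^+\to(v,l)$ whenever $e=uv$ is inner and $U^l_{uv}>0$, uncapacitated.

The vector $U$ induces a flow of value $K$ in $\mathcal N$. Thus $\mathcal N$ contains $K$ $od$-paths that share no link of capacity one.

Such a path moves by *passages* $(u,l-1)\to e^-\to e^+\to(w,k)$ with $e=uv$. We say that this passage has *type* $(l,k)$. There are two kinds.

- If $w=v$, the passage is a *crossing* of the arc $(u,v)$. Then $U^l_{uv}>0$ and $U^k_{uv}>0$. In particular, a crossing that does not raise the level uses a mixed arc.
- If $w=u$, the passage is a *turn*. Then $U^l_{uv}>0$ and $U^k_{vu}>0$.

A *route* is an $od$-walk of $G$ that repeats no edge and has only inner nodes between its ends. Its *core* is what remains after removing the first and last edges. Ignoring turns, the $K$ paths of $\mathcal N$ give $K$ edge-disjoint routes. Each route contains an $od$-path, so it is enough to find short routes. When the hop limit is nearly tight, they are short already.

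**Proposition 1.** *If $L\le D+1$, then $h(K,L,D)\le 2L-1$.*

*Proof.* Let $\rho(v)$ be the distance from $o$ to $v$, and call an edge *flat* if $\rho$ is equal at its ends. Since $L\le\rho(d)+1$, an $L$-path increases $\rho$ on every edge, except possibly on one flat edge.

Hence an edge that is not flat carries flow only in the direction of increasing $\rho$, and allows no turn. A flat inner edge $uv$ carries flow only at hop $\rho(u)+1$. A passage on it therefore starts at level $\rho(u)$ and ends at level $\rho(u)+1$, so the next passage cannot be on a flat edge.

All nodes of a core satisfy $1\le\rho\le L-1$. The core thus has at most $L-2$ arcs that increase $\rho$, and at most $L-1$ flat arcs. Adding the two terminal edges gives the bound. □

### 3.2 Algorithmic approach

In general, a path of $\mathcal N$ can use many mixed arcs. We shorten the routes by cutting them at nodes where other routes begin or end, and reconnecting the parts.

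First we *trim* the routes. If a route visits a node $v\in\Gamma(d)$ and no route uses $vd$, we replace its remainder by $vd$. We proceed symmetrically at $o$, and repeat as long as possible. Each step decreases the total length. At the end, each core is a contiguous part of an original core, and every terminal edge incident to a node of a core belongs to a route.

Next, we *mark* some mixed arcs of the cores. The rule depends on $L$ and is given below. It ensures that both ends of a marked arc lie in $\Gamma(o)\cup\Gamma(d)$. Along each core, we group the marked arcs in order into *blocks* of $p$ arcs, leaving fewer than $p$ at the end.

**Lemma 2.** *Let $L\ge4$. One arc can be chosen in each block so that the chosen arcs have distinct owners.*

*Proof.* The routes are edge-disjoint, so any $k$ blocks contain $kp$ distinct arcs. By Lemma 1, these have at least $k$ owners. Hall's theorem applies. □

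We cut each core at the owner's end of each chosen arc, and call these owners *junctions*. There is exactly one cut per junction. The cores fall into *pieces*, which may have no arc. By construction,

$$\text{no piece contains a block together with an earlier arc and a later arc.}\tag{3}$$

At a junction $v\in\Gamma(d)$, two pieces *arrive*: the one that ends at the cut, and the one followed by $vd$. At a junction $v\in\Gamma(o)$, two pieces *depart*: the one that starts at the cut, and the one preceded by $ov$. If $v\notin\Gamma(d)$, only the piece ending at the cut arrives. If $v\notin\Gamma(o)$, only the piece starting at the cut departs.

To *reconnect* the pieces at $v$, we give $vd$ to one of the arriving pieces and $ov$ to one of the departing pieces, whenever these edges exist. We then join the remaining arriving piece to the remaining departing piece. Whatever the choices, each piece has exactly one predecessor and one successor. Following the pieces from the $K$ edges at $o$ thus gives $K$ edge-disjoint routes. Any closed walks left over are discarded.

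Algorithm 1: Rounding for $L\in\{4,5\}$

```
make the mixed arcs sparse and assign their owners;     /* Lemma 1 */
compute an integer flow of value K in the merged network;
extract K routes and trim them;
mark arcs, form the blocks and cut at the junctions;    /* Lemma 2 */
reconnect the pieces;                          /* Propositions 2, 3 */
return an od-path contained in each route
```

#### 3.2.1 Four hops

**Proposition 2.** *For all $K$, $h(K,4,2)\le12$.*

*Proof.* A passage starts at level 1 or 2 and ends at level 2 or 3. Hence an original core consists of at most one arc leaving level 1, then crossings of type $(3,2)$, then at most one arc entering level 3. By (2), a crossing of type $(3,2)$ uses a mixed arc from $\Gamma(o)$ to $\Gamma(d)$.

Mark every arc that has at least two arcs before it and two arcs after it in its trimmed core. A marked arc and its two neighbours come from crossings of type $(3,2)$. So a marked arc is mixed, and both of its ends lie in $\Gamma(o)\cap\Gamma(d)$.

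Here $p=2$. Suppose that a piece contains six consecutive arcs $g_1,\dots,g_6$. Then $g_3$ and $g_4$ are marked, so $\{g_2,g_3\}$ or $\{g_3,g_4\}$ is a block. This contradicts (3). Hence every piece has at most five arcs.

Every junction has two arriving and two departing pieces. Form a multigraph with two vertices per junction, its *arrival side* and its *departure side*. Each piece that departs from a junction and arrives at a junction gives an edge between the corresponding sides. All degrees are at most two, so the components are paths and cycles. Orienting each of them consistently assigns the edges to distinct incident sides.

Each side now gives its terminal edge to the piece assigned to it, or to either of its pieces if none is assigned. After this reconnection, no piece is joined to pieces at both of its ends. Each route therefore contains at most two pieces, and has at most $5+5+2=12$ edges. □

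#### 3.2.2 Five hops

With five hops, a junction may be adjacent to only one terminal. This is the source of the logarithm.

**Proposition 3.** *For all $K$, $h(K,5,3)\le154\log(12K)+2$.*

*Proof.* Since $D=3$, the sets $\Gamma(o)$ and $\Gamma(d)$ are disjoint. Mark every mixed arc of a core whose two ends lie in $\Gamma(o)\cup\Gamma(d)$.

We first show that a core has at most five consecutive unmarked arcs. Only passages of type $(4,2)$ lower the level. A turn of this type would have $U^4_{uv}>0$ and $U^2_{vu}>0$. By (2), this gives $v\in\Gamma(o)\cap\Gamma(d)$, which is impossible. A crossing of this type goes from $\Gamma(o)$ to $\Gamma(d)$ and is marked.

The level therefore never decreases along an unmarked stretch, and at most three arcs of the stretch raise it. The others have type $(3,2)$ and stay at level 2, or have type $(4,3)$ and stay at level 3. Those of the same type are consecutive. An arc of type $(3,2)$ has its tail in $\Gamma(o)$, so the first of two consecutive such arcs would be marked. An arc of type $(4,3)$ has its head in $\Gamma(d)$, so the second of two consecutive such arcs would be marked. Each of these two types thus occurs at most once, which proves the claim.

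Here $p=6$. Any 11 consecutive marked arcs of a core contain a block, so by (3) a piece has at most 12 marked arcs. It has at most $12+13\cdot5=77$ arcs in all.

Call a junction in $\Gamma(d)$ a *merge*. It has two arriving pieces and one departing piece. Call a junction in $\Gamma(o)$ a *fork*. It has one arriving piece and two departing pieces. Distinct junctions are incident to distinct terminal edges of the routes. So there are at most $2K$ junctions and at most $3K$ pieces.

Let $m=\lfloor\log(6K)\rfloor+1$. A *chain* is a sequence of $2m+1$ pieces in which each piece but the last arrives at the junction from which the next one departs, these $2m$ junctions being distinct. Let $a(C)$ and $b(C)$ be the numbers of merges and forks among the junctions of a chain $C$. Choose one of the two reconnections at each junction, uniformly and independently. The pieces of $C$ are then joined in order with probability $2^{-a(C)-b(C)}$.

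The sum of $2^{-b(C)}$ over the chains with a given first piece is at most one. Indeed, $2^{-b(C)}$ is the probability that a forward walk, choosing uniformly at each fork, follows $C$. Symmetrically, the sum of $2^{-a(C)}$ over the chains with a given last piece is at most one. Every chain has $a(C)\ge m$ or $b(C)\ge m$. The expected number of chains joined in order is therefore at most

$$2^{-m}\sum_C2^{-b(C)}+2^{-m}\sum_C2^{-a(C)}\le6K\,2^{-m}<1.$$

Hence some reconnection joins no chain. There are at most $3K\,4^m=O(K^3)$ chains, so the method of conditional expectations (Erdős and Selfridge, 1973) finds such a reconnection in polynomial time.

Only one pair of pieces is joined at each junction. Thus a route with more than $2m$ pieces would contain a chain. Every route therefore has at most $77\cdot2m+2$ edges, and $m\le\log(12K)$. □

Applying these propositions to each commodity, we obtain:

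**Corollary 1.** *Let $\overline Z$ be an optimal design for $(P')$, so that it costs no more than any solution of $(P)$. If $L=4$, it contains $K$ edge-disjoint 12-paths for every commodity. If $L=5$, it contains $K$ edge-disjoint paths of $O(\log 2K)$ hops for every commodity whose terminals have no common neighbour in the design. Given $\overline Z$, the paths can be found in polynomial time.*

## 4. Feasibility problem

We now construct graphs in which the fractional subproblem is feasible, while every integer routing contains a long path. Two operations will be used.

- *Padding* adds a new $od$-path of $D$ edges through new nodes. It increases $K$ by one.
- *Shifting* subdivides every edge at $o$. It increases $D$, $L$ and the length of every $od$-path by one.

In all our graphs, $o$ and $d$ have degree exactly $K$. Any $K$ edge-disjoint $od$-paths therefore use every terminal edge. We orient the edges they use along the paths. Each inner node then has as many entering as leaving edges. In particular, at most two edges are used at a node of degree three.

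**Lemma 3.** *If $L\ge D+3$, then $h(K,L,D)\ge K/2$.*

*Proof.* By shifting and monotonicity in $L$, it suffices to consider $D=2$ and $L=5$. Take a path $o,u_0,\dots,u_N,d$. For $1\le j\le N-1$, add two nodes, each adjacent to $o$, $d$ and $u_j$. Let $K=2N-1$.

Give weight $1/2$ to the path $o,v,d$ for every added node $v$. In addition, send one unit through each edge $u_{j-1}u_j$. It reaches $u_{j-1}$ directly from $o$ if $j=1$, and otherwise in equal parts through the two added neighbours of $u_{j-1}$. It goes from $u_j$ to $d$ in the symmetric way. Every edge has load one, and we have a 5-flow of value $(N-1)+N=K$.

In an integer routing, both terminal edges at an added node are used, so its third edge is not. One of the paths is thus $o,u_0,\dots,u_N,d$, which has $(K+5)/2$ edges. Padding covers even values of $K$. □

The other constructions use a gadget akin to the truth-setting components of Garey and Johnson (1979). Suppose that we are given several disjoint nonempty lists of nodes. The *switch* on these lists has two new nodes $a_*,b_*$ and one *branch* per list.

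The branch of a list $u_1,\dots,u_k$ has new nodes $a_1,\dots,a_k$ and $b_1,\dots,b_k$. We set $a_0=a_*$ and $b_{k+1}=b_*$. Its edges are $a_ju_j$ and $u_jb_j$ for $1\le j\le k$, and the *bypasses* $a_jb_{j+1}$ for $0\le j\le k$. Finally, all $a$-nodes of the switch are joined to $o$, and all $b$-nodes to $d$.

When all terminal edges are used, the following hold for $1\le j\le k$.

- (S1) The first bypass $a_0b_1$ of some branch is used.
- (S2) If the bypass $a_{j-1}b_j$ is used, then $u_jb_j$ is unused.
- (S3) Either $a_ju_j$ is used from $a_j$ to $u_j$, or it is unused and the bypass $a_jb_{j+1}$ is used.

Indeed, the path that starts with $oa_*$ must continue on a bypass, and the nodes $a_j,b_j$ have degree three. These facts remain true if the bypasses are subdivided.

**Lemma 4.** *If $D\ge4$ and $L\ge D+2$, then $h(K,L,D)\ge K/2$.*

*Proof.* It suffices to consider $D=4$ and $L=6$. The claim is trivial for $K<7$. For $N\ge2$, take two internally disjoint copies of a path $o,r,u_1,\dots,u_N,r',d$. Add a switch on the two lists $u_1,\dots,u_N$, and subdivide each bypass once. The terminals are at distance 4 and have degree $K=2N+3$.

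In each copy, give weight $1/2$ to each of the $N+1$ paths formed by a bypass and two terminal edges. Also give weight $1/2$ to one path for each $j=-1,0,\dots,N$. This path begins with $o,a_j,u_j$ if $j\ge1$, and with $o,r,u_1$ otherwise. It follows the copy, and ends with $u_{j+2},b_{j+2},d$ if $j+2\le N$, and with $u_N,r',d$ otherwise. All these paths have at most six edges, and each edge lies on at most two of them. Their total weight is $(N+1)+(N+2)=K$.

In an integer routing, consider the branch given by (S1) and the path that starts with $o,r,u_1$ in that copy. Suppose that this path reaches $u_j$ and that the bypass $a_{j-1}b_j$ is used. By (S2), $u_jb_j$ is unused. If $a_ju_j$ were used, then $u_j$ would have two entering edges and at most one leaving edge. So $a_ju_j$ is unused, the path continues along the copy, and the next bypass is used by (S3).

By induction, the path is the whole copy, which has $N+3=(K+3)/2$ edges. Padding covers even values of $K$. □

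Our last construction serves both the case $(D,L)=(3,5)$ and Section 5. It lets length accumulate over successive copies of a hard instance, an idea also found in Dokka and Goerigk (2023). Here the paths must keep five hops in a positive instance, however many copies there are.

Let $F$ be a graph with $m\ge1$ edges and no isolated node, and let $r\ge t\ge1$ be integers. The graph $G(F,r,t)$ is built as follows.

*Trees.* For each edge $xy$ of $F$, each colour $c\in\{1,2,3\}$, and each set $I=\{i_1<\dots<i_t\}\subseteq\{1,\dots,r\}$, take a complete binary tree with its root at depth 0 and its leaves at depth $t+1$. The nodes at depths $1,\dots,t$ are called *sites*. For $1\le k\le t$, the two children of each node at depth $k-1$ receive the labels $(i_k,x,c)$ and $(i_k,y,c)$. Join the root and all sites to $o$, and all leaves to $d$. Add one more node, the *stem*, adjacent to $o$ and to the root.

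*Switches.* For each $i\in\{1,\dots,r\}$ and each node $x$ of $F$, add a switch with three branches. Branch $c$ is built on the list of all sites labelled $(i,x,c)$, in any order.

Each tree with its stem has $2^{t+1}$ edges to $o$ and $2^{t+1}$ edges to $d$. Each switch also has equally many edges to both terminals. Let $K$ be the common degree of $o$ and $d$. The terminals have no common neighbour, so they are at distance at least 3. The graph has $O(m2^{r+t})$ nodes.

**Lemma 5.** *$G(F,r,t)$ has a 5-flow of value $K$. If $F$ is 3-colourable, it has $K$ edge-disjoint 5-paths.*

*Proof.* For the first statement, give weight $1/3$ to every path $o,a_j,b_{j+1},d$ of every branch. We route the rest of the flow down the trees, so that each tree edge carries half a unit as second hop and half a unit as third hop.

At a root or a site, the unit coming directly from $o$ is split equally between the two children. This supplies the second-hop flow. At a root, the unit coming through the stem is split in the same way, and supplies the third-hop flow.

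Now consider a site $u_j$ of some branch. The half unit that reaches it after three hops leaves through $b_j$ to $d$, together with $1/6$ of a unit that reaches it from its parent after two hops. The other $1/3$ of a unit from the parent is combined with $2/3$ of a unit sent along $o,a_j,u_j$. The resulting unit has made two hops, and is split equally between the children.

Leaves send their flow to $d$. No edge has load above one, every terminal edge has load one, and no flow makes more than five hops.

For the second statement, let $\chi$ be a proper 3-colouring of $F$. Call the branch and the sites with label $(i,x,c)$ *closed* if $\chi(x)=c$, and *open* otherwise. In each closed branch, take all paths $o,a_j,b_{j+1},d$.

Two sibling sites cannot both be closed. So every non-leaf tree node $u$ has a child $u'$ that is an open site or a leaf. Call the other child $u''$. Start a path with $o,u,u''$. Let the edge $uu'$ be the third hop of a path that begins

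- with $o$, the stem, and $u$, if $u$ is a root;
- with $o,a_j,u$, if $u=u_j$ is an open site;
- with $o,w,u$, if $u$ is a closed site with parent $w$.

In the last case $u=w''$, so we are extending a path already started. A path that enters an open site $u_j$ by a tree edge ends with $b_j,d$. A path that enters a leaf ends with $d$. The resulting paths are edge-disjoint, use all edges at $o$, and have at most five edges. □

**Lemma 6.** *Suppose that every 3-colouring of $F$ has at least $\delta m$ monochromatic edges, and that $t\le\lceil\delta r/3\rceil$. Then any $K$ edge-disjoint $od$-paths in $G(F,r,t)$ include one with at least $t+4$ edges.*

*Proof.* We first show that every tree edge is used, from parent to child. For $0\le i\le r$, let $S_i$ consist of all roots and stems, and of all sites and switch nodes whose first index is at most $i$.

A tree with $k=|I\cap\{1,\dots,i\}|$ meets $S_i$ in its nodes of depth at most $k$. These nodes and the stem have $2^{k+1}$ edges to $o$ and none to $d$. The tree also has $2^{k+1}$ edges between depths $k$ and $k+1$. Taken over all trees, these are the only inner edges with exactly one end in $S_i$. Each switch in $S_i$ has equally many edges to $o$ and to $d$.

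Since all terminal edges are used, flow conservation on $S_i$ forces all these tree edges to be used downwards. As $i$ varies, this covers every tree edge.

A site $u_j$ is thus entered from its parent and from $o$, and left towards its two children. Consequently, $a_ju_j$ and $u_jb_j$ are both used or both unused.

For each switch $(i,x)$, let $\chi_i(x)$ be the colour of a branch given by (S1). In this branch, if the bypass $a_{j-1}b_j$ is used, then $u_jb_j$ is unused by (S2). Hence $a_ju_j$ is unused, and the next bypass is used by (S3). By induction, no path uses a switch edge at a site labelled $(i,x,\chi_i(x))$.

Each of the colourings $\chi_1,\dots,\chi_r$ has at least $\delta m$ monochromatic edges. There are $3m$ pairs consisting of an edge and a colour. So for some edge $xy$ and some colour $c$, at least $\lceil\delta r/3\rceil$ indices $i$ satisfy $\chi_i(x)=\chi_i(y)=c$. Let $I$ consist of $t$ of them.

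In the tree of $(xy,c,I)$, no switch edge is used. The path through its stem must therefore descend to a leaf, and it has $2+(t+1)+1=t+4$ edges. □

Combining these lemmas with Section 3, we obtain:

**Theorem 1.** *Fix $2\le D\le L$ and let $K$ grow.*

1. *If $L\le D+1$ or $L=4$, then $h(K,L,D)$ is bounded, by $2L-1$ and $12$ respectively.*
2. *If $(D,L)=(3,5)$, then $h(K,L,D)=\Theta(\log K)$.*
3. *In all other cases, $K/2\le h(K,L,D)\le KL$.*

*Paths meeting the upper bounds can be computed in deterministic polynomial time.*

*Proof.* The upper bounds are (1) and Propositions 1–3, whose proofs are constructive.

In case 3, either $L\ge D+3$, or $L=D+2$ and $D\ge4$. So Lemma 3 or Lemma 4 applies.

For the lower bound in case 2, let $F$ be the complete graph on four nodes, and set $\delta=1/6$ and $r=18t$. The terminals of $G(F,r,t)$ have degree at most $C2^{19t}$ for an absolute constant $C$. By Lemmas 5 and 6 and padding, $h(K,5,3)\ge t+4$ for all $K\ge C2^{19t}$. □

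## 5. Complexity results

One might hope to avoid the unbounded cases of Theorem 1 with further valid inequalities or with another formulation. We show that no polynomial method does so, unless P = NP.

We use the following theorem of Petrank (1994). There is a constant $0<\delta\le1$ for which it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a fraction $\delta$ of the edges monochromatic.

**Theorem 2.** *Fix $D\ge2$ and $L>\max\{4,D+1\}$. There is a constant $\gamma>0$ such that, given $K$ and an $n$-node graph whose terminals are at distance at least $D$, it is NP-hard to distinguish between the following cases:*

1. *there are $K$ edge-disjoint $L$-paths;*
2. *any $K$ edge-disjoint $od$-paths include one with more than $\gamma\log n$ edges.*

*This holds even for graphs that have an $L$-flow of value $K$.*

*Proof.* Let $F$ be an instance of Petrank's problem with $m\ge2$ edges and no isolated node. Set $r=\lceil\log m\rceil$ and $t=\lceil\delta r/3\rceil$. Construct $G(F,r,t)$, and shift it $\max\{0,D-3\}$ times.

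The terminals are now at distance at least $D$. Paths of at most five edges have become paths of at most $\max\{5,D+2\}\le L$ edges. The graph has $n=O(m2^{r+t})=O(m^3)$ nodes, and is built in polynomial time.

By Lemma 5, the graph has an $L$-flow of value $K$, and case 1 holds if $F$ is 3-colourable. In the other case of Petrank's problem, Lemma 6 forces a path with more than $(\delta/3)\log m$ edges. This exceeds $\gamma\log n$ for a suitable constant $\gamma$. □

Since $K\le n$, Theorems 1 and 2 give the last column of Table 1.

**Corollary 2.** *Assume P ≠ NP and fix $2\le D\le L$. Consider graphs whose terminals are at distance at least $D$ and which are promised to contain $K$ edge-disjoint $L$-paths. A polynomial algorithm can find $K$ edge-disjoint paths with a constant number of hops if and only if $L\le\max\{4,D+1\}$. For $(D,L)=(3,5)$, the best number of hops achievable in polynomial time is $\Theta(\log K)$.*

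For the design problem, the barrier remains however much cost we are willing to pay.

**Corollary 3.** *Fix $L\ge5$. There is a constant $\gamma'>0$ for which the following holds unless P = NP. No polynomial algorithm returns, for every feasible single-commodity instance of $(P)$ on $n$ nodes, a design that contains $K$ edge-disjoint paths of at most $\gamma'\log n$ hops and whose cost is within a finite factor of the optimum. This is so even if the algorithm is only required to succeed for large $n$.*

*Proof.* Take the graph of Theorem 2 with $D=2$, and give its edges cost zero. Add $K$ new paths of three edges from $o$ to $d$, with unit costs, and keep the requirement $K$. The instance is feasible, and the number of nodes has at most tripled.

In case 1 of Theorem 2, the optimum is zero, so the algorithm must return a design of cost zero. In case 2, if $\gamma'$ is small enough, every design that meets the hop guarantee uses a new edge and has positive cost. The algorithm would thus distinguish the two cases. □

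The lower bounds require $K$ to grow, so they are consistent with the experiments of Botton et al. (2010). Two questions remain open. We do not know the best constant for $L=4$, and 12 is unlikely to be optimal. In case 3 of Theorem 1, we do not know whether a polynomial algorithm can improve on the $O(K)$ hops given by a minimum cost flow. By Lemmas 3 and 4, such an algorithm would have to rely on more than the feasibility of $(P')$.

## References

Baier, G., T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, M. Skutella. 2010. Length-bounded cuts and flows. *ACM Trans. Algorithms* **7**, Article 4.

Bhaskar, U., K. Eickhoff, L. Kauther, J. Matuschke, B. Peis, L. Vargas Koch. 2025. On the approximability of train routing and the min-max disjoint paths problem. *Proceedings of ESA*. arXiv:2507.03687.

Bley, A. 2003. On the complexity of vertex-disjoint length-restricted path problems. *Comput. Complexity* **12** 131–149.

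Bley, A., J. Neto. 2010. Approximability of 3- and 4-hop bounded disjoint paths problems. *Proceedings of IPCO*. 205–218.

Botton, Q., B. Fortz, L. Gouveia, M. Poss. 2010. Benders decomposition for the hop-constrained survivable network design problem. Preprint. Revised version in *INFORMS J. Comput.* **25** (2013) 13–26.

Chekuri, C., R. Jain. 2024. Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing. *Proceedings of ESA*. arXiv:2404.16725.

Dahl, G. 1999. Notes on polyhedra associated with hop-constrained paths. *Oper. Res. Lett.* **25** 97–100.

Dokka, T., M. Goerigk. 2023. Multi-level bottleneck assignment problems: Complexity and sparsity-exploiting formulations. *Comput. Oper. Res.* **154** 106213.

Erdős, P., J. L. Selfridge. 1973. On a combinatorial game. *J. Combin. Theory Ser. A* **14** 298–301.

Garey, M. R., D. S. Johnson. 1979. *Computers and Intractability*. W. H. Freeman, San Francisco.

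Gholami, I., M. Hajiaghayi. 2026. Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap. arXiv:2611.06894.

Gouveia, L. 1998. Using variable redefinition for computing lower bounds for minimum spanning and Steiner trees with hop constraints. *INFORMS J. Comput.* **10** 180–188.

Haeupler, B., D. E. Hershkowitz, G. Zuzic. 2021. Tree embeddings for hop-constrained network design. *Proceedings of STOC*. arXiv:2011.06112.

Huygens, D., A. R. Mahjoub. 2007. Integer programming formulations for the two 4-hop-constrained paths problem. *Networks* **49** 135–144.

Huygens, D., A. R. Mahjoub, P. Pesneau. 2004. Two edge-disjoint hop-constrained paths and polyhedra. *SIAM J. Discrete Math.* **18** 287–312.

Itai, A., Y. Perl, Y. Shiloach. 1982. The complexity of finding maximum disjoint paths with length constraints. *Networks* **12** 277–286.

Lenstra, J. K., D. B. Shmoys, É. Tardos. 1990. Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming* **46** 259–271.

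Li, C.-L., S. T. McCormick, D. Simchi-Levi. 1990. The complexity of finding two disjoint paths with min-max objective function. *Discrete Appl. Math.* **26** 105–115.

Petrank, E. 1994. The hardness of approximation: Gap location. *Comput. Complexity* **4** 133–157.
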